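# CHECKERBOARDS AND STRIPES IN A DARBOUX–GOURSAT PROBLEM WITH COST OF SWITCHING

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the optimal controls of a double-well problem for smooth Darboux–Goursat systems, linear in the first derivatives and in a scalar control, when every cell of continuity of the control has a small price. If the wells are symmetric, a comparison of constants decides, except for a tie, between two regimes: the optimal control is exactly a checkerboard on an almost square grid, or it has boundedly many rows or columns. If the wells are strongly asymmetric, it depends on one variable only. For a gas filter with on–off regeneration we locate the transition from checkerboards to stripes.

## Introduction

On the square $P^2=[0,1]^2$ consider the control system

$$z_{xy}=A(x,y)z_x+B(x,y)z_y+g(x,y,z)+d(x,y)u,\qquad z(x,0)=z(0,y)=0, \tag{0.1}$$

with the cost functional

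$$I(z,u)=\int_{P^2}\big(|z|^2+W(u)\big)\,dx\,dy+\alpha N(u)+\beta S(u),\qquad \alpha,\beta>0. \tag{0.2}$$

Here $z\in\mathbb R^m$ and $u$ is scalar. The following assumptions are in force throughout.

1. The matrices $A,B$ and the vectors $g,d$ are of class $C^\infty$, $d$ vanishes nowhere, $g(x,y,0)=0$, and $g$ is globally Lipschitz in $z$.
2. The control takes values in a compact set $M\subset\mathbb R$ containing $-1$ and a number $\Lambda\ge1$. The function $W$ is continuous on $M$, vanishes at $-1$ and $\Lambda$, and satisfies $W(u)\ge c_0\operatorname{dist}(u,\{-1,\Lambda\})$ with $c_0>0$.

A *$p\times q$ grid* is a division of $P^2$ by vertical and horizontal lines into $p$ columns and $q$ rows. A control is admissible if it is Lipschitz on each open cell of some grid. Its values on the lines are ignored. We write $N(u)=pq$ for the least possible number of cells, and $S(u)$ for the largest Lipschitz constant on a cell. Examples are the two-position control $M=\{-1,\Lambda\}$, $W=0$, and the Bolza-type problem $M=[-1,1]$, $W=1-u^2$.

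Costs of switching for ordinary differential equations were studied in [2, 12, 15]. Idczak, Kibalczyc and Walczak [11] introduced the terms $\alpha N+\beta S$ for Darboux–Goursat systems and proved that optimal controls exist. Their Theorem 3 applies to (0.1)–(0.2). Without these terms the infimum is zero and is not attained, so the optimal control must oscillate when $\alpha$ is small. We ask *what pattern it forms*. Neither the number of lines, nor their positions, nor the values on the cells are prescribed.

The bang-bang and relaxation theorems of [10, 17] do not address this question, nor do the results of [3] on penalized chattering. The closest result known to us is the theorem of Müller [14], by which the minimizers of a singularly perturbed Bolza problem in one variable are periodic. In several variables, exactly striped minimizers were found in [6, 8, 9], and checkerboards were compared with stripes as trial states in [7]. Those models charge for the length of interfaces, whereas (0.2) charges for the product $pq$. Splines of least $L^2$ norm on rectangular grids occur in the theory of cubature [4].

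We fix $\beta$ and let $\alpha\to0$. The results are as follows.

- For $\Lambda=1$ we define constants $\kappa$ and $\kappa_n,\kappa_n'$, $n\geq1$, from $A$, $B$ and $d$. If all $\kappa_n,\kappa'_n$ exceed $\kappa$, every optimal control is a checkerboard, without a single wrong cell. Its lines are located by a pair of integral equations. The grid is almost square, but $|p-q|$ is of exact order $N^{1/4}$ along suitable sequences of $\alpha$, according to a law which is the same for all these systems. If one of the constants is less than $\kappa$, then $\min(p,q)$ stays bounded (Theorems 1 and 2).
- For every system (0.1) and all sufficiently large $\Lambda$, the optimal controls depend on one variable only (Theorem 3).
- For $z_{xy}+a_1z_x+a_2z_y=u$ with constants $a_1,a_2\ge0$ and $\Lambda=1$, checkerboards are optimal if $\max(a_1,a_2)<a_*=2.26\ldots$, and stripes are optimal if $\max(a_1,a_2)>a_*$ (Theorem 4).

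For $z_{xy}=u=\pm1$ the optimality of a checkerboard is elementary. In general, a wrong cell may change the cost only by a fraction of order $1/N$, and the lower-order terms of (0.1) have an effect of the same size. The main work, done in Section 2, is therefore to compute the minimum with relative error $o(1/N)$.

## 1. On the trajectories of step controls

We write $\|\cdot\|$ for the norm of $L^2(P^2)$, $\|\cdot\|_\Omega$ for that of $L^2(\Omega)$, and $|\cdot|_2$ for the norm of $L^2(0,1)$ in the variable $y$. The letters $C,c$ denote positive constants depending only on $A,B,g,d$.

The lines of a grid are $x=x_i$ and $y=y_j$, and $X_i=(x_{i-1},x_i)$, $Y_j=(y_{j-1},y_j)$. A *step control* equals $-1$ or $\Lambda$ on each cell. It is a *checkerboard* if its values differ on any two cells with a common side. Let $E(p,q)$ be the minimum of $\|z\|^2$ over all step controls on all $p\times q$ grids. It is attained by compactness, since a degenerate grid can be refined.

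Write $g=Dz+g_1$, where $D=g_z(x,y,0)$. Then $|g_1|\le C\min(|z|,|z|^2)$, and (0.1) reads

$$Lz:=z_{xy}-Az_x-Bz_y-Dz=du+g_1.$$

By Riemann's method [5, Chapter V], the solution of $Lz=\phi$ with zero boundary values is $\int_0^x\int_0^y\mathcal R(x,y,x',y')\phi(x',y')\,dy'dx'$. The matrix $\mathcal R$ is smooth, and $\mathcal R(x,y,x,y')$ is the fundamental matrix of $G_y=AG$ which equals the identity at $y=y'$. Put $Z=\int_0^x\int_0^yu$. Integration by parts gives

$$z=VZ+\int_0^x\!\!\int_0^y\mathcal R\,g_1,\qquad V=d+V_1+V_2+V_3, \tag{1.1}$$

where, with smooth vector kernels,

$$V_1Z=\int_0^x\mathcal K_1(x,y,x')Z(x',y)\,dx',\quad V_2Z=\int_0^y\mathcal K_2(x,y,y')Z(x,y')\,dy',\quad V_3Z=\int_0^x\!\!\int_0^y\mathcal K_3Z .$$

**LEMMA 1.** *We have $\|V\zeta\|\ge c\|\zeta\|$ for $\zeta\in L^2(P^2)$. For bounded measurable controls,*

$$c\|Z\|\le\|z\|\le C\|Z\|,\qquad \sup|z-VZ|\le C\|Z\|^2,\qquad \sup|z_u-z_v|\le C\|u-v\|_{L^1}. \tag{1.2}$$

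*For a step control with value $u_Q$ on the cell $Q$,*

$$\sum_Qu_Q^2|Q|^3\le C\|z\|^2. \tag{1.3}$$

PROOF. The operator $|d|^{-2}d\cdot V$ is the identity plus an operator whose norm is less than $1/2$ with respect to the Bielecki norm $\|e^{-k(x+y)}\zeta\|$, for large $k$. This proves the first assertion. Estimates (1.2) follow from it, from Riemann's formula, from the bounds on $g_1$ and from Gronwall's inequality.

On $Q$, the function $Z$ equals $u_Q(x-x_Q)(y-y_Q)$ plus an affine function, where $(x_Q,y_Q)$ is the centre of $Q$. The two terms are orthogonal, so $\|Z\|_Q^2\ge u_Q^2|Q|^3/144$. ∎

Since $\sum|X_i|^3\ge p^{-2}$ and $\sum|Y_j|^3\ge q^{-2}$, (1.3) implies

$$\|z\|\ge \frac c{pq},\qquad \max_i|X_i|^3\le Cq^2\|z\|^2,\qquad \max_j|Y_j|^3\le Cp^2\|z\|^2. \tag{1.4}$$

For a function $b=b(y)$, or more generally $b=b(x,y)$, let $G_b(x,y)$ solve

$$G_y=AG+db,\qquad G(x,0)=0.$$

For $b=b(y)$ we have $G_b=(d+V_2)\int_0^yb$. For an interval $T$ with midpoint $x_T$ put $\varphi_T(x)=\frac12\big(|T|^2/4-(x-x_T)^2\big)$. Then $\int_T\varphi_T=\int_T\varphi_T'^2=|T|^3/12$.

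**LEMMA 2.** *For every bounded control and every interval $T\subset[0,1]$,*

$$\Big|\int_T\varphi_TG_u\,dx\Big|_2\le(1+C|T|)\Big(\frac{|T|^3}{12}\Big)^{1/2}\|z\|_{T\times[0,1]}.$$

PROOF. The function $\omega=z_x-Bz$ vanishes for $y=0$ and satisfies $\omega_y=A\omega+du+(AB-B_y)z+g$. Hence $|z_x-G_u|_2\le C|z|_2$ for almost every $x$. Multiply $z_x-G_u$ by $\varphi_T$, integrate $\varphi_Tz_x$ by parts and apply the Schwarz inequality. ∎

Given $q$ rows, let $\gamma(x)=\min|G_b(x,\cdot)|_2^2$, the minimum being over the functions $b(y)$ equal to $1$ or $-1$ on each row. For fixed $q$, the functions $\gamma$ are uniformly Lipschitz. They are also bounded below by a positive constant, because $G_b(x,\cdot)\not\equiv0$ and the functions $b$ form a compact subset of $L^1$. Define

$$\kappa_q=\frac{q^2}{12}\inf\Big(\int_0^1\gamma^{1/3}dx\Big)^3, \tag{1.5}$$

where the infimum is over all choices of the $q$ rows. Define $\kappa_p'$ in the same way, exchanging $x$ with $y$ and $A$ with $B$. The cube root arises as in the theory of quantization [16].

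**LEMMA 3.** *If $\Lambda=1$ and $q$ is fixed, then $(pq)^2E(p,q)\to\kappa_q$ as $p\to\infty$. For every $\Lambda$, $\limsup p^2E(p,1)\le4\kappa_1$. The symmetric statements hold for $\kappa'_p$.*

PROOF. Fix the rows and split $[0,1]$ into $n$ equal intervals $T_l$. Let $b_l$ realize the value $\gamma_l$ of $\gamma$ at the midpoint of $T_l$. If $q=1$, take $b_l=1$. On $T_l$ let $\mathcal A(x)$ be a periodic zigzag of mean zero, with slopes $-1$ and $\Lambda$, which vanishes at both ends of $T_l$ and has

$$n_l=\Big\lfloor\tfrac12(p-n)\,\gamma_l^{1/3}\Big/\sum_{l'}\gamma_{l'}^{1/3}\Big\rfloor$$

periods. Its mean square is $\frac1{12}\big(\frac{\Lambda}{1+\Lambda}\big)^2(nn_l)^{-2}$.

Put $u=\mathcal A'(x)b_l(y)$ for $x\in T_l$. This control needs at most $p$ columns, and $Z=\mathcal A\int_0^yb_l$ for $x\in T_l$. The primitive of $\mathcal A$ is $O(p^{-2})$, so $V_1Z$ and $V_3Z$ are $O(p^{-2})$. By (1.2), $z=\mathcal AG_{b_l}+O(p^{-2})$. Letting $p\to\infty$ and then $n\to\infty$, we obtain

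$$\limsup p^2E(p,q)\le\frac13\Big(\frac\Lambda{1+\Lambda}\Big)^2\Big(\int_0^1\gamma^{1/3}\Big)^3,$$

provided that $\Lambda=1$ or $q=1$. This gives both upper bounds.

Now let $\Lambda=1$ and let $u$ realize $E(p,q)$. By (1.4), $\max|X_i|\to0$. Since $u$ depends only on $y$ in each column, Lemma 2 and Hölder's inequality give

$$\|z\|^2\ge\frac{1-o(1)}{12}\sum_i\gamma(x_{X_i})|X_i|^3\ge\frac{1-o(1)}{12p^2}\Big(\int_0^1\gamma^{1/3}\Big)^3. \qquad∎$$

**LEMMA 4.** *For small $\alpha$, every optimal control of (0.1)–(0.2) is a step control. If its smallest grid is $p\times q$, then it realizes $E(p,q)$, and $(p,q)$ minimizes $E(p,q)+\alpha pq$. Moreover, $N\to\infty$ as $\alpha\to0$.*

PROOF. By Lemma 3 the optimal value tends to zero. Hence $S(u)$, $\|z\|$ and $\int W(u)$ tend to zero. On each cell replace $u$ by whichever of $-1,\Lambda$ is nearer to its value at the centre, and call the result $u^*$.

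Once $S(u)\le1/2$, the control $u$ stays at distance at least $1/2$ from the other of the two numbers. Thus $|u-u^*|\le C'W(u)$, where $C'$ depends on $M$ and $c_0$. By (1.2), $\|z_{u^*}\|^2-\|z_u\|^2\le o(1)\int W(u)$. The replacement increases neither $N$ nor $S$, so optimality forces $\int W(u)=0$, that is, $u=u^*$.

On step controls $I=\|z\|^2+\alpha N$, which gives the second assertion. The third follows from (1.4). ∎

In particular, an optimal pair satisfies

$$E(p,q)\le E(p',q')\quad\text{whenever } p'q'\le pq. \tag{1.6}$$

## 2. On the best control with given numbers of rows and columns

In this section $\Lambda=1$. We put $\bar p=p-\frac12$ and $\bar q=q-\frac12$.

**LEMMA 5.** *There are unique positive smooth functions $\rho,\sigma$ on $[0,1]$, each of integral one, and a unique number $K>0$ such that*

$$K\rho(x)^3=\int_0^1\frac{|d(x,y)|^2}{\sigma(y)^2}\,dy,\qquad K\sigma(y)^3=\int_0^1\frac{|d(x,y)|^2}{\rho(x)^2}\,dx. \tag{2.1}$$

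PROOF. With $K=1$, (2.1) is a fixed point equation for $(\ln\rho,\ln\sigma)$. The corresponding map is a contraction with constant $2/3$ in the supremum norm. Its fixed point $(\rho_0,\sigma_0)$ is smooth, and $\int\rho_0=\iint|d|^2\rho_0^{-2}\sigma_0^{-2}=\int\sigma_0$. Denote this common value by $K^{1/5}$ and divide both functions by it. Conversely, any solution multiplied by $K^{1/5}$ is the fixed point. ∎

Put $\kappa=K/144$. We shall prove

**THEOREM 1.** (a) *For all sufficiently large $p$ and $q$,*

$$E(p,q)=\kappa(\bar p\bar q)^{-2}\big(1+O(p^{-2}+q^{-2})\big).$$

(b) *There is a constant $\mu$ such that, if $p,q\to\infty$ and $p/q\to1$, then*

$$E(p,q)=\kappa(\bar p\bar q)^{-2}+(\mu+o(1))(pq)^{-3}.$$

*Along such a sequence, every control realizing $E(p,q)$ is eventually a checkerboard, and, uniformly in $i,j\geq1$,*

$$\int_0^{x_i}\rho=\frac{i-\frac12+o(1)}{\bar p},\qquad \int_0^{y_j}\sigma=\frac{j-\frac12+o(1)}{\bar q}. \tag{2.2}$$

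PROOF. Take $\int_0^x\rho$ and $\int_0^y\sigma$ as new variables, and $z/\sqrt{\rho\sigma}$ as the new unknown. This preserves grids, $\|z\|$ and the form of (0.1), and replaces $d$ by $d(\rho\sigma)^{-3/2}$. We may therefore assume that $\rho=\sigma=1$ and that $w=|d|^2$ satisfies

$$\int_0^1w\,dx=\int_0^1w\,dy=K.$$

*Step 1. An identity.* Put $h=1/\bar p$ and $k=1/\bar q$. For a given grid let $h_1=2|X_1|$, and $h_i=|X_i|$ for $i\ge2$. Let $s=x$ on $X_1$, and $s=x-x_{X_i}$ on the other $X_i$. On $X_i$ put

$$\varphi=\tfrac12\big(h_i^2/4-s^2\big),\qquad \xi=\xi_i=h_i/h.$$

Then $\varphi'=-s$, and $\varphi$ vanishes at $x_1,\dots,x_p$. Both $\varphi$ and $s^2$ have mean $h_i^2/12$ on $X_i$. Also $\int_0^1dx/\xi=1$. Define $k_j,t,\psi,\eta$ in the same way for the variable $y$.

For a step control $u$ on this grid, the function $\Phi=u\varphi\psi d$ is absolutely continuous on $P^2$ in the sense of [11], and it vanishes for $x=1$ and for $y=1$. Hence

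$$\int(du+g_1)\cdot\Phi=\int z\cdot L^*\Phi,\qquad L^*\Phi=\Phi_{xy}+(A^T\Phi)_x+(B^T\Phi)_y-D^T\Phi. \tag{2.3}$$

Here $L^*\Phi=uF$, where

$$F=st\,d+s\psi\,d_1+\varphi t\,d_2+\varphi\psi\,d_3$$

and the smooth functions $d_1,d_2,d_3$ depend on the system only. Put $r=z-uF$. Since $u^2=1$, (2.3) gives

$$\|z\|^2=H+\|r\|^2+2\int g_1\cdot\Phi,\qquad H=\int\big(2w\varphi\psi-|F|^2\big). \tag{2.4}$$

The number $H$ depends on the grid, but not on the signs of $u$.

On a cell we have

$$|F|^2=ws^2t^2+2s^2t\psi\,d\cdot d_1+2s\varphi t^2\,d\cdot d_2+O\big(h_i^2k_j^2(h_i^2+k_j^2)\big).$$

Expand the coefficients at the point $s=t=0$. Terms odd in $s$ integrate to zero unless $i=1$, and terms odd in $t$ do so unless $j=1$. Consequently

$$H=\frac{h^2k^2}{144}\int w\xi^2\eta^2(1+\epsilon),\qquad |\epsilon|\le C\big(h^2\xi^2+k^2\eta^2+h\xi\mathbf 1_{X_1}+k\eta\mathbf 1_{Y_1}\big), \tag{2.5}$$

where $\epsilon$ is constant on cells. The normalization of $w$ gives

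$$\int w\xi^2\eta^2=K+\int w\Psi,\qquad \Psi=\xi^2\eta^2+\frac2\xi+\frac2\eta-5, \tag{2.6}$$

and $\Psi\ge0$ by the inequality of arithmetic and geometric means.

Write $Z=ust+\zeta$. The function $\zeta$ is affine on each cell. Since $ust=-(u\varphi t)_x$, we have

$$V_1(ust)=-\mathcal K_1(x,y,x)\,u\varphi t+\frac{h_1^2}8\mathcal K_1(x,y,0)\,u(0+,y)\,t+\int_0^x\frac{\partial\mathcal K_1}{\partial x'}\,u\varphi t\,dx'. \tag{2.7}$$

A symmetric formula holds for $V_2$. Two integrations by parts give $V_3(ust)=O(\max h_i^2k_j^2)$.

*Step 2. Proof of* (a). Let $a(x)=(-1)^{i-1}$ on $X_i$ and $b(y)=(-1)^{j-1}$ on $Y_j$. Consider the checkerboard $u=ab$ on the *regular grid* $\xi=\eta=1$. Then $\int_0^xa=as$ and $\int_0^yb=bt$, so $\zeta=0$. By (1.2) and (2.7), $r=O(hk(h+k))$. Now (2.4)–(2.6) give

$$E(p,q)\le\kappa h^2k^2\big(1+C(h^2+k^2)\big). \tag{2.8}$$

Next let $u$ realize $E(p,q)$. By (1.4) and (2.8), $h_i\le Ch^{2/3}$ and $k_j\le Ck^{2/3}$. Thus $|\epsilon|\le1/4$ for large $p,q$, and $|\int g_1\cdot\Phi|\le C(hk)^{10/3}$.

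If $\Psi<\xi^2\eta^2/2$, then $\xi,\eta>2/5$ and $\xi\eta<\sqrt{10}$, so $\xi,\eta<8$. On these cells the integral of $w\xi^2\eta^2|\epsilon|$ is at most $C(h^2+k^2)$. On the other cells $\xi^2\eta^2|\epsilon|\le\Psi/2$. Therefore

$$E(p,q)\ge\frac{h^2k^2}{144}\Big(K+\frac12\int w\Psi-C(h^2+k^2)\Big)+\|r\|^2.$$

Together with (2.8), this proves (a) and shows that

$$\int\Psi\le C(h^2+k^2),\qquad \|r\|^2\le Ch^2k^2(h^2+k^2). \tag{2.9}$$

From now on $h\to0$ and $k/h\to1$. Minimizing over $\eta$ gives $\xi\Psi\ge3\xi^{5/3}-5\xi+2$. The right-hand side is strictly convex and has a double zero at $\xi=1$. Since $|X_i|\ge h\xi_i/2$, it follows from (2.9) and its symmetric use for $\eta$ that $\xi,\eta\to1$ uniformly, and

$$\sum_i(\xi_i-1)^2+\sum_j(\eta_j-1)^2\le Ch^{-1}\int\Psi. \tag{2.10}$$

For any grids with $\xi,\eta\to1$ uniformly, (2.5) can be sharpened by keeping one more term of Taylor's formula. Outside the first row and column, $\epsilon/h^2$ differs by a uniform $o(1)$ from a fixed continuous function. The same is true of $\epsilon/h$ in the first column and in the first row, apart from their common cell. These strips have area $h/2+o(h)$. So there is a constant $\mu_0$, depending only on the system, such that

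$$\|z\|^2=\kappa h^2k^2+\mu_0h^6+\frac{h^2k^2}{144}\int w\Psi+\|r\|^2+o(h^6) \tag{2.11}$$

for step controls on such grids with $\|z\|=O(h^2)$.

*Step 3. There are boundedly many defects.* Call the common side of two cells *bad* if $u$ has the same value on both, and let $\Omega$ be the union of these cells. Suppose, for instance, that they lie in one row.

Merge their two columns, and let $\tilde\varphi,\tilde h$ be the resulting $\varphi,h_i$. Then $\tilde h\ge(2-o(1))h$. Apply (2.3) to $\tilde\Phi=\mathbf 1_\Omega u\tilde\varphi\psi d$. With $m_\Omega=\frac{\tilde h^2k^2}{144}\int_\Omega w$, both the left-hand side of (2.3) and $\|L^*\tilde\Phi\|^2$ equal $(1+o(1))m_\Omega$, since the contribution of $g_1$ is $O(h^8)$. Hence $\|z\|_\Omega^2\ge(1-o(1))m_\Omega$, whereas $\|F\|_\Omega^2\le(\frac14+o(1))m_\Omega$. Thus

$$\|r\|_\Omega^2\ge ch^6\quad\text{for every bad side.} \tag{2.12}$$

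By (2.9), there are at most $C$ bad sides.

Call a row or column *exceptional* if it contains a cell with a bad side. Let $\Gamma$ be the union of the exceptional rows and columns. Then $|\Gamma|=O(h)$, and $\Gamma$ contains all the sets $\Omega$.

The product $uab$ is constant along each non-exceptional row and each non-exceptional column. Every such row meets every such column, so the constant is always the same. We shall estimate $r=VZ-uF+O(h^4)$, whose main part is linear in $u$. We may therefore assume that $u=ab$ in all non-exceptional rows and columns.

*Step 4. A lower bound for $r$ outside $\Gamma$.* We test $r$ against oscillating functions, as in the method of two-scale convergence [1]. Put

$$\theta_1=h^{-3}as\,b\psi,\qquad\theta_2=h^{-3}a\varphi\,bt,\qquad\theta_3=h^{-1}as,\qquad\theta_4=h^{-1}bt.$$

These functions are bounded and have mean zero on every cell outside the first row and column. Since $\xi,\eta\to1$, we have $h^{-2}a\varphi\rightharpoonup0$ and $h^{-2}b\psi\rightharpoonup0$. It follows that

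$$\theta_l\theta_{l'}\rightharpoonup0\quad(l\ne l'),\qquad \theta_l^2\rightharpoonup c_l,$$

where $c_1=c_2=1/1440$ and $c_3=c_4=1/12$.

In non-exceptional rows the last term of (2.7) is $o(h^3)$. Everywhere, all terms of (2.7) are $O(h^3)$. As $|\Gamma|\to0$, we obtain

$$r=V\zeta+h^3\sum_{l=1}^4\theta_l\,\Xi_l+o(h^3)\quad\text{in }L^2, \tag{2.13}$$

with smooth functions $\Xi_l$ depending only on the system. By (2.9) and Lemma 1, $\|\zeta\|\le Ch^3$.

Define step functions $e(x)$ and $f(y)$ by

$$\int_0^xa=as+h^2e,\qquad \int_0^yb=bt+h^2f.$$

Inside the cells of non-exceptional columns $\zeta_x=h^2af$, and inside the cells of non-exceptional rows $\zeta_y=h^2be$. Since $\zeta$ is affine on a cell $Q$, we have $\|\zeta\|_Q\ge ch\|\nabla\zeta\|_Q$. Therefore $e$ and $f$ are bounded in $L^2(0,1)$, and

$$h^{-3}\zeta=\theta_3f+\theta_4e+\omega+\nu. \tag{2.14}$$

Here $\omega$ is constant on cells, $\nu$ is supported in $\Gamma$, and both are bounded in $L^2$. Passing to a subsequence, let $e\rightharpoonup e^*$ and $f\rightharpoonup f^*$.

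We also need

$$h^{-2}b\psi f\rightharpoonup0,\qquad h^{-2}a\varphi e\rightharpoonup0. \tag{2.15}$$

Put $\mathcal B=\int_0^yb$. Then $\mathcal B'\mathcal B=t+h^2bf$, so

$$h^2\int_{y_1}^{y_j}bf=\tfrac12\big(\mathcal B(y_j)^2-\mathcal B(y_1)^2\big).$$

Since $\max|f|\le Ch^{-1/2}$, we have $|\mathcal B(y_j)|=h/2+o(h)$ uniformly in $j$. Hence $bf\rightharpoonup0$. The means of $h^{-2}\psi$ on the rows tend uniformly to $1/12$, and the first limit in (2.15) follows. The second is symmetric.

We now apply $V$ to each term of (2.14), multiply by $\theta_l$ and find the weak limit.

- We have $\nu\to0$ in $L^1$, so $\theta_lV\nu\rightharpoonup0$.
- The gradient of $V\omega$, taken inside the cells, is bounded in $L^2$. By Poincaré's inequality, $V\omega$ differs from its means on the cells by $O(h)$ in $L^2$. Thus $\theta_lV\omega\rightharpoonup0$.
- Integration by parts in $x'$ gives $V(\theta_3f)=\theta_3(d+V_2)f+o(1)$ in $L^2$, and $V_2f\to V_2f^*$ uniformly. The product with $\theta_3$ tends weakly to $c_3(d+V_2)f^*$. The product with $\theta_1$ tends weakly to zero by (2.15). So do the products with $\theta_2$ and $\theta_4$, because their oscillating factors in $x$ tend weakly to zero.
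- The term $\theta_4e$ is treated symmetrically.

Consequently $h^{-3}\theta_lr\rightharpoonup c_l\Xi_l^*$, where

$$\Xi_1^*=\Xi_1,\quad \Xi_2^*=\Xi_2,\quad \Xi_3^*=\Xi_3+(d+V_2)f^*,\quad \Xi_4^*=\Xi_4+(d+V_1)e^*.$$

The limits do not change if $r$ is replaced by $r\mathbf 1_{P^2\setminus\Gamma}$. Put $\mathcal Q(e^*,f^*)=\sum c_l\|\Xi^*_l\|^2$, and let $\mu_1$ be the infimum of $\mathcal Q$ on $L^2(0,1)^2$. Expanding the inequality $\|h^{-3}r\mathbf 1_{P^2\setminus\Gamma}-\sum\theta_l\Xi_l^*\|^2\ge0$, we get

$$\|r\|^2_{P^2\setminus\Gamma}\ge(\mu_1-o(1))h^6. \tag{2.16}$$

Since the subsequence can be extracted from any given one, (2.16) holds for the whole sequence.

*Step 5. Checkerboards attain this bound.* Let $e^*,f^*$ be smooth, with compact support in $(0,1)$. In the regular grid, move each $x_i$ by $\frac12(-1)^{i-1}h^3e^{*\prime}(x_i)$ and each $y_j$ by $\frac12(-1)^{j-1}h^2kf^{*\prime}(y_j)$. Take $u=ab$ on the new grid.

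Moving $x_i$ by $\delta$ changes $\int_0^xa$, for later $x$, by $2(-1)^{i-1}\delta$. Hence $e\to e^*$ and, likewise, $f\to f^*$ uniformly. Moreover, $\xi,\eta=1+O(h^2)$, so $\int\Psi=O(h^4)$. Finally,

$$Z=(as+h^2e)(bt+h^2f),\qquad h^{-3}\zeta=\theta_3f^*+\theta_4e^*+o(1).$$

Formula (2.13) applies and gives $h^{-6}\|r\|^2\to\mathcal Q(e^*,f^*)$. Such pairs $(e^*,f^*)$ are dense. By (2.11),

$$E(p,q)\le\kappa h^2k^2+(\mu+o(1))h^6,\qquad \mu=\mu_0+\mu_1.$$

For a minimizer, on the other hand, (2.11) and (2.16) give

$$E(p,q)\ge\kappa h^2k^2+(\mu-o(1))h^6+\frac{h^2k^2}{144}\int w\Psi+\|r\|_\Gamma^2.$$

This proves the expansion in (b). It also shows that $\|r\|_\Gamma^2=o(h^6)$ and $\int\Psi=o(h^2)$. By (2.12), there is eventually no bad side. By (2.10) and the Schwarz inequality, $\sum|\xi_i-1|+\sum|\eta_j-1|\to0$, which gives (2.2). ∎

## 3. On the shape of optimal controls in the symmetric case

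We return to problem (0.1)–(0.2), in which $p$ and $q$ are free. Below, $p\times q$ is the smallest grid of an arbitrary optimal control, and $N=pq$.

**THEOREM 2.** *Let $\Lambda=1$.*

(a) *Suppose that $\kappa_n>\kappa$ and $\kappa_n'>\kappa$ for all $n\geq1$, and put $\lambda=2(2\kappa/\alpha)^{1/6}$. For all sufficiently small $\alpha$, every optimal control is a checkerboard. As $\alpha\to0$, we have $p\sim q\sim\lambda/2$ and $|p-q|\le CN^{1/4}$, and the lines satisfy (2.2). If, in addition, the fractional part of $\lambda$ tends to $\vartheta$, then*

$$\frac{|p-q|}{N^{1/4}}\longrightarrow\begin{cases}0,&0\le\vartheta<1/\sqrt3,\\[2pt] 2\sqrt{1-\vartheta},&1/\sqrt3<\vartheta\le1.\end{cases} \tag{3.1}$$

(b) *Suppose that some $\kappa_n$ or $\kappa_n'$ is less than $\kappa$. Then $\min(p,q)$ stays bounded as $\alpha\to0$. For small $\alpha$, one of the numbers $\kappa_q,\kappa_p'$ is the least of all the $\kappa_n,\kappa_n'$.*

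PROOF. Let $\underline\kappa$ be the infimum of $\kappa$ and all the $\kappa_n,\kappa_n'$. In (1.6) use the pairs $(\lfloor N/n\rfloor,n)$, $(n,\lfloor N/n\rfloor)$ and $(\lfloor\sqrt N\rfloor,\lfloor\sqrt N\rfloor)$. Lemma 3 and Theorem 1(a) give $\limsup N^2E(p,q)\le\underline\kappa$.

Every sequence $\alpha\to0$ has a subsequence along which $q$ is constant, or $p$ is constant, or both tend to infinity. Then $N^2E(p,q)$ tends to $\kappa_q$, $\kappa_p'$ or $\kappa$, respectively, and this limit must be $\underline\kappa$. This proves (b), and shows that $p,q\to\infty$ in case (a).

In case (a) assume, say, that $p\ge q$. Write $N$ as a convex combination of $n^2$ and $(n+1)^2$, where $n=\lfloor\sqrt N\rfloor$. By Lemma 4, $E(p,q)$ is at most the same combination of $E(n,n)$ and $E(n+1,n+1)$. The second derivative of $N\mapsto(\sqrt N-\frac12)^{-4}$ is $O(N^{-4})$, so Theorem 1(a) gives

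$$E(p,q)\le\kappa\big(\sqrt N-\tfrac12\big)^{-4}(1+C/N).$$

On the other hand, $\bar p\bar q=(\sqrt N-\frac12)^2-\frac12(\sqrt p-\sqrt q)^2$, whence

$$E(p,q)\ge\kappa\big(\sqrt N-\tfrac12\big)^{-4}\Big(1+\frac{(\sqrt p-\sqrt q)^2}N\Big)\Big(1-\frac C{q^2}\Big).$$

It follows that $(1-\sqrt{q/p})^2\le C/q$. Thus $p/q\to1$ and $p-q\le CN^{1/4}$. Theorem 1(b) now shows that the control is a checkerboard satisfying (2.2).

It remains to determine $p$ and $q$. Put

$$\ell=p+q-1,\qquad \Delta=\bar p\bar q=\tfrac14\big(\ell^2-(p-q)^2\big),$$

so that $N=\Delta+\ell/2+1/4$. The function $\kappa\Delta^{-2}+\alpha\Delta$ has its minimum at $\Delta=\lambda^2/4$. Comparison with the square grid of side $\lfloor\lambda/2\rfloor$ therefore gives $p\sim q\sim\lambda/2$.

Put $\tau=\ell-\lambda$ and $\upsilon=(p-q)^2/(2\lambda)$. For any pairs with $p\sim q\sim\lambda/2$, Theorem 1(b) and Taylor's formula give

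$$\frac{E(p,q)+\alpha pq}{\alpha}=c(\alpha)+\Big(\frac32+o(1)\Big)\big((1+o(1))\tau-\upsilon\big)^2+\frac\tau2+o(1),$$

where $c(\alpha)$ does not depend on the pair. For the optimal pair $\upsilon$ is bounded, and comparison with the same square grid shows that $\tau$ is bounded.

The possible limits of $\tau$ form the set $\mathbb Z-\vartheta$. For each of them, $\upsilon$ can approach any nonnegative number, since $p-q$ is restricted only by its parity. Hence every limit point of the optimal $(\tau,\upsilon)$ minimizes

$$\tfrac32(\tau-\upsilon)^2+\tfrac12\tau\quad\text{over }\tau\in\mathbb Z-\vartheta,\ \upsilon\ge0.$$

For given $\tau$ the best choice is $\upsilon=\max(\tau,0)$. The only candidates are then $\tau=-\vartheta$, with value $\frac32\vartheta^2-\frac12\vartheta$, and $\tau=1-\vartheta$, with value $\frac12(1-\vartheta)$. The first value is smaller exactly when $3\vartheta^2<1$. Since $(p-q)^2/\sqrt N=4\upsilon+o(1)$, (3.1) follows. ∎

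REMARK 1. Theorem 2 does not decide the case in which the least of the $\kappa_n,\kappa'_n$ equals $\kappa$. Even then, the proof shows that any sequence of optimal controls with $\min(p,q)\to\infty$ eventually consists of checkerboards.

REMARK 2. By (3.1), the optimal grid can fail to be square even when the problem is symmetric in $x$ and $y$. The cause is a competition between the area and the perimeter of an integer rectangle, similar to the one studied in [13].

## 4. An optimal control problem with strongly asymmetric wells

When $\Lambda$ is large, the value $\Lambda$ can be used only on a small part of the square. We shall show that the cheapest arrangement then consists of parallel strips.

**THEOREM 3.** *There is a number $\Lambda_0$, depending only on $A,B,g,d$, with the following property. If $\Lambda\ge\Lambda_0$ and $\alpha$ is sufficiently small, then every optimal control of (0.1)–(0.2) is a step function of $x$ alone or of $y$ alone.*

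PROOF. Fix $\Lambda$. Suppose that, along a sequence $\alpha\to0$, there are optimal controls with $\min(p,q)\ge2$. By symmetry we may assume that $p\ge q\ge2$, so $p\to\infty$. By (1.6) and Lemmas 1 and 3,

$$\|z\|^2\le(4+o(1))\kappa_1N^{-2},\qquad \|Z\|\le C/N, \tag{4.1}$$

where $C$ does not depend on $\Lambda$.

Write $u=U-1$, so that $U\in\{0,\Lambda+1\}$. Let $\delta\in(0,\frac14)$. Call a column *narrow* if its width is less than $\delta/p$, and a row *narrow* if its height is less than $\delta/q$. Call the others *wide*. We first show that $U$ has little mass in the wide columns.

A cell lying in a wide column and a wide row has area at least $\delta^2/N$. By (1.3) and (4.1), the integral of $U$ over all these cells is at most $C/(\Lambda\delta^4)$.

Choose a function $\chi(y)$ with values in $[0,1]$ which equals $1$ on the narrow rows, satisfies $|\chi'|\le q/\delta$, and is supported in a set of measure at most $3\delta$. Integration by parts gives

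$$\int U(1-x)(1-y)\chi=\int(1-x)(1-y)\chi-\int Z\,\big((1-y)\chi\big)'\le3\delta+\frac{C}{\delta p}.$$

Let $\mathcal T$ be the part of $[0,1-\sqrt\delta]$ covered by the closed bases of the wide columns. Then $|\mathcal T|\ge1-2\sqrt\delta$, and the two estimates yield

$$m_U:=\int_{\mathcal T\times[0,1]}(1-y)U\le\frac C{\Lambda\delta^4}+3\sqrt\delta+o(1). \tag{4.2}$$

The components of $\mathcal T$ are separated by narrow columns, so there are at most $(p+1)/2$ of them. Cut them into intervals $T$ of length at most $10/p$, using at most $0.6p+0.5$ intervals in all. Put

$$\gamma=|G_1|_2^2,\qquad \Sigma=\frac1{12}\sum_T\gamma(x_T)|T|^3.$$

By Hölder's inequality and (1.5),

$$\Sigma\ge\big(1-C\sqrt\delta-o(1)\big)\frac{\kappa_1}{0.36\,p^2}. \tag{4.3}$$

We have $G_u=G_U-G_1$ and $\int_0^1|G_U|\,dy\le C\int_0^1(1-y)U\,dy$. Take the scalar product in $L^2(0,1)$ of $\int_T\varphi_TG_u\,dx$ with the bounded function $-G_1(x_T,\cdot)$, and sum over $T$. Since $\varphi_T\le Cp^{-2}$, Lemma 2 and the Schwarz inequality give

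$$(1-o(1))\Sigma-Cm_Up^{-2}\le(1+o(1))\Sigma^{1/2}\|z\|.$$

Using $2\Sigma^{1/2}\|z\|\le\Sigma+\|z\|^2$, we get $\|z\|^2\ge(1-o(1))\Sigma-Cm_Up^{-2}$.

Now choose $\delta$ small and then $\Lambda_0$ large, both depending only on the system. For $\Lambda\ge\Lambda_0$, (4.2) and (4.3) imply that eventually

$$\|z\|^2\ge2\kappa_1p^{-2}\ge8\kappa_1N^{-2},$$

because $q\ge2$. This contradicts (4.1). ∎

REMARK 3. The pattern for $1<\Lambda<\Lambda_0$ is not determined here.

## 5. Application to the regeneration of a gas filter

Consider the linear sorption model of [18, Chapter II], used in [11, Section 4]. In [11] the control is the speed of the gas. Here we keep the speed $v$ constant and control instead a regenerating device, which removes the absorbed gas at a rate $\omega(x,y)\in\{0,2\omega_0\}$.

Let $x$ be the distance from the inlet and $y$ the time. The concentrations $c_{\rm g}$ in the gas and $c_{\rm s}$ in the sorbent satisfy

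$$v\,\partial_xc_{\rm g}=-k_1(c_{\rm g}-k_2c_{\rm s}),\qquad \partial_yc_{\rm s}=k_1(c_{\rm g}-k_2c_{\rm s})-\omega,$$

with given inlet and initial values, where $k_1,k_2$ are positive constants. We wish to track the concentration $\hat c_{\rm g}$ which the unavailable rate $\omega\equiv\omega_0$ would produce. Put $z=v(c_{\rm g}-\hat c_{\rm g})/(k_1k_2\omega_0)$ and $u=1-\omega/\omega_0$. Eliminating $c_{\rm s}$, we obtain

$$z_{xy}+a_1z_x+a_2z_y=u,\qquad z(x,0)=z(0,y)=0, \tag{5.1}$$

where $u=\pm1$, $a_1=k_1k_2$ and $a_2=k_1/v$.

Let $a_*$ be the positive root of

$$\int_0^a(1-e^{-s})^2ds=\frac{a^3}{12}. \tag{5.2}$$

The function $1-e^{-s}-s/2$ changes sign exactly once for $s>0$. Hence the root is unique, and the left-hand side of (5.2) is the larger one precisely for $0<a<a_*$. Evaluation at the endpoints gives $2.26<a_*<2.27$.

**THEOREM 4.** *Consider (5.1), with constants $a_1,a_2\ge0$, and the cost (0.2) with $\Lambda=1$. For sufficiently small $\alpha$ the following hold.*

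(a) *If $\max(a_1,a_2)<a_*$, every optimal control is a checkerboard. All conclusions of Theorem 2(a) hold with $\rho=\sigma=1$ and $\kappa=1/144$.*

(b) *If $\max(a_1,a_2)>a_*$, every optimal control depends on one variable only. This variable is $x$ if $a_1>a_2$, and $y$ if $a_2>a_1$.*

PROOF. Since $d=1$, we have $\rho=\sigma=1$ and $\kappa=1/144$. Moreover, $\kappa_q=\kappa_q(a_1)$ and $\kappa_p'=\kappa_p(a_2)$, where

$$\kappa_q(a)=\frac{q^2}{12}\inf\int_0^1G^2dy,\qquad G'+aG=b,\quad G(0)=0,$$

and $b=\pm1$ has at most $q-1$ jumps. For $a=0$,

$$\int_0^1G^2\ge\frac{|Y_1|^3}3+\sum_{j\ge2}\frac{|Y_j|^3}{12}\ge\frac1{12\bar q^2},$$

so $\kappa_q(0)>\kappa$.

Let $a>0$. The function $\tilde G(s)=aG(s/a)$ satisfies $\tilde G'+\tilde G=\pm1$ on $[0,a]$. If the first interval on which the sign is constant has length $\ell$, it contributes $\int_0^\ell(1-e^{-s})^2ds$ to $\int\tilde G^2$. Any later interval of length $\ell$ contributes at least

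$$\min_{\theta\in\mathbb R}\int_0^\ell(1-\theta e^{-s})^2ds=\ell-2\tanh(\ell/2)=\int_0^\ell\tanh^2(s/2)\,ds.$$

These are convex functions of $\ell$. For given total length their sum is least when their derivatives have a common value $r^2$, and $r^2$ is then the derivative of the least sum with respect to the total length. Let $r_q(s)$ be the inverse function of

$$s_q(r)=-\ln(1-r)+2(q-1)\operatorname{artanh}r .$$

We conclude that

$$\kappa_q(a)\ge\frac1{12a^3}\int_0^a\big(qr_q(s)\big)^2ds, \tag{5.3}$$

with equality for $q=1$.

We claim that $qr_q(s)>s/2$ for $q\ge2$ and $0<s\le2.4$. Put $r=s/(2q)$. Then $r\le0.6$ and $2(q-1)r^2\le0.72$, so

$$\frac{s_q(r)}r\le\frac{-\ln0.4}{0.6}+2(q-1)\Big(1+\frac{r^2}{3(1-r^2)}\Big)\le1.53+2(q-1)+0.375<2q.$$

Thus $s_q(r)<s$, which proves the claim.

If $a<a_*$, the claim and (5.2)–(5.3) give $\kappa_q(a)>\kappa$ for all $q\geq1$. Part (a) follows from Theorem 2(a).

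If $a\ge a_*$ and $q\ge2$, then

$$\int_0^{a_*}(qr_q)^2>\frac{a_*^3}{12}=\int_0^{a_*}r_1^2,\qquad qr_q(s)>\frac{a_*}2>1>r_1(s)\quad(s\ge a_*).$$

Hence $\kappa_q(a)>\kappa_1(a)$. Finally, $\kappa_1(a)=\frac1{12}\int_0^1\big(\int_0^ye^{-as}ds\big)^2dy$ is strictly decreasing in $a$ and equals $\kappa$ at $a=a_*$.

So, in case (b), the least of the numbers $\kappa_n,\kappa_n'$ is less than $\kappa$. It is attained only by $\kappa_1$ if $a_1>a_2$, only by $\kappa_1'$ if $a_2>a_1$, and only by these two if $a_1=a_2$. Theorem 2(b) completes the proof. ∎

For the filter, suppose that $k_1k_2<a_*$ and that switching is sufficiently cheap. If $v>k_1/a_*$, the best policy divides the filter into sections and regenerates neighbouring sections in alternation. If $v<k_1/a_*$, it switches the whole filter on and off at once.

REMARK 4. The constants $\kappa,\kappa_n,\kappa_n'$ do not depend on $g$. Hence Theorem 4 remains true, with the same threshold, when any term $g(x,y,z)$ satisfying assumption 1 is added to (5.1).
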